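# A short convergence proof for accelerated nonlinear primal-dual hybrid gradient methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear primal-dual hybrid gradient (PDHG) methods solve convex-concave saddle-point problems by alternating Bregman proximal steps. Darbon and Langlois proved that, on reflexive Banach spaces, these methods attain an $O(1/K^2)$ rate when one of the two functions is relatively strongly convex, and a linear rate when both are. We give one short proof for all four of their accelerated methods, with the same constants. The extrapolation is treated as part of the proximal term. That term is then the Lyapunov function itself, so its nonnegativity is the only estimate needed on the coupling operator. One auxiliary assertion of the original statement, about subsequences of the unaveraged dual iterates, is false. We give a counterexample and a corrected version.

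**Keywords:** Convex optimization, saddle-point problems, Bregman divergences, acceleration, Lyapunov functions.

## 1. Introduction

### Overview

Accelerated nonlinear PDHG methods compute saddle points of a Lagrangian
$$\mathcal L(x,y)=g(x)+\langle y,Ax\rangle-h^*(y).$$
Given Bregman divergences $D_\phi$ and $D_\psi$, they iterate
$$
\begin{aligned}
x_{k+1}&=\operatorname*{arg\,min}_x\Big\{g(x)+\langle y_k+\theta_k(y_k-y_{k-1}),Ax\rangle+\tfrac1{\tau_k}D_\phi(x,x_k)\Big\},\\
y_{k+1}&=\operatorname*{arg\,min}_y\Big\{h^*(y)-\langle y,Ax_{k+1}\rangle+\tfrac1{\sigma_k}D_\psi(y,y_k)\Big\}.
\end{aligned}\tag{1}
$$
The main result of Darbon and Langlois [1, Propositions 4.1–4.4] is the convergence analysis of (1), and of its mirror image, under two stepsize rules.

The work in that analysis comes from the extrapolation. One derives a descent rule for arbitrary intermediate points, splits the resulting bilinear error, and bounds one piece by Young's inequality. A second application of Young's inequality bounds the Lyapunov function from below. The computation is repeated for each stepsize rule, and the linear rate needs a third application to show that the primal iterates converge.

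To see how this can be avoided, consider the function
$$
R_k(x)=\frac1{\tau_k}D_\phi(x,x_k)+\theta_k\langle y_k-y_{k-1},A(x-x_k)\rangle+\frac{\theta_k}{\sigma_{k-1}}D_\psi(y_k,y_{k-1}).\tag{2}
$$
Up to additive constants, the objectives in (1) are
$$\mathcal L(\cdot,y_k)+R_k\qquad\text{and}\qquad-\mathcal L(x_{k+1},\cdot)+\tfrac1{\sigma_k}D_\psi(\cdot,y_k).$$
The two proximal terms add up to the Lyapunov function of [1]. Adding the two minimality inequalities gives the accelerated descent rule directly, with remainder $R_k(x_{k+1})$. It is therefore enough to know that $R_k\ge0$.

### Related work

The stepsize rules and the form of the Lyapunov function go back to Chambolle and Pock [2, 3]. Hohage and Homann [4] considered Banach spaces. Hamedani and Aybat [5] and Lan [6] treat several regimes at once through stepsize conditions similar to (3) below; the accelerated result in [5] uses a Euclidean primal divergence. Chambolle and Contreras [7] study a Bregman method with line search.

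The shortest known arguments concern the unaccelerated method. They rest on the observation of He and Yuan [8] that it is a proximal point method in a modified metric. See Lu and Yang [9] and, for Bregman divergences, Valkonen [10] and Jiang and Vandenberghe [11]. There, one fixed divergence serves as proximal term, Lyapunov function and remainder. This is the closest precedent for our argument, but a fixed divergence does not cover acceleration. In Hilbert spaces, Valkonen [12] obtains acceleration by adding testing operators. The function (2) plays all three roles in the accelerated Bregman setting.

### Contributions

The rates are those of [1]; our contribution is the proof. It uses one growth lemma and one application of Young's inequality, with no error term to split. The same growth lemma gives uniqueness and strong convergence of both iterates and averages. The complete argument is in Appendices A–C and uses no result of [1].

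We recover every assertion of [1, Propositions 4.1–4.4], with two corrections. Section 4.3 fixes misprints in the mirrored Lyapunov functions. Section 4.4 refutes and repairs the claim about subsequences of dual iterates. The proofs for Section 4.4 are in Appendices D and E and are not used elsewhere.

## 2. Setup

Let $\mathcal X$ and $\mathcal Y$ be real reflexive Banach spaces, and let $A\colon\mathcal X\to\mathcal Y$ be a nonzero bounded linear operator. We write $y$ for elements of $\mathcal Y^*$. The primal problem is to minimize $\sup_y\mathcal L(\cdot,y)$, and the dual problem is to maximize $\inf_x\mathcal L(x,\cdot)$. For a function $\phi$ on $\mathcal X$, put
$$D_\phi(x,x')=\phi(x)-\phi(x')-\langle\nabla\phi(x'),x-x'\rangle,$$
and define $D_\psi$ likewise for $\psi$ on $\mathcal Y^*$.

### Assumptions

- **(H1)** The functions $g$ and $h^*$ are proper, lower semicontinuous and convex, and $\mathcal L$ has a saddle point $(x_s,y_s)\in\operatorname{dom}g\times\operatorname{dom}h^*$.
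- **(H2)** The functions $\phi$ and $\psi$ are proper, lower semicontinuous, $1$-strongly convex, and Gâteaux differentiable on the interiors of their domains. Moreover, $\operatorname{dom}\partial g\subset\operatorname{int}\operatorname{dom}\phi$ and $\operatorname{dom}\partial h^*\subset\operatorname{int}\operatorname{dom}\psi$.
- **(H3)** The functions $g-\mu\phi$ and $h^*-\nu\psi$ are convex, where $\mu>0$ and $\nu\ge0$.

Convex functions do not take the value $-\infty$, so (H3) includes $\operatorname{dom}g\subset\operatorname{dom}\phi$. The value $\nu=0$ imposes nothing on $h^*$. Assumptions (A1)–(A6) of [1] imply (H1)–(H3) with $\mu=\gamma_g$ and $\nu=0$, the saddle point coming from Fenchel duality. Their (A7) allows $\nu=\gamma_{h^*}$.

By (H1), the saddle points are exactly the pairs of primal and dual solutions. By (H2), each divergence is at least half the squared distance between its arguments. Apart from textbook convex analysis [13], we need only the following form of a lemma of Chen and Teboulle [14] and Tseng [15].

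**Lemma 2.1.** *Let $F$ be the sum of a convex function and $c\phi$, where $c>0$. If $\hat x\in\operatorname{dom}F\cap\operatorname{int}\operatorname{dom}\phi$ minimizes $F$, then*
$$F(\hat x)+cD_\phi(x,\hat x)\le F(x)\quad\text{for all }x.$$
*The same holds for $\psi$.*

*Proof.* See Appendix A.

## 3. A general nonlinear PDHG method

We start (1) from $(x_0,y_0)\in\operatorname{dom}\partial g\times\operatorname{dom}\partial h^*$ with $y_{-1}=y_0$, so that $R_0=D_\phi(\cdot,x_0)/\tau_0$. The parameters are positive and satisfy, for $k\ge0$,
$$
\frac1{\tau_k}+\mu=\frac1{\theta_{k+1}\tau_{k+1}},\qquad
\frac1{\sigma_k}+\nu=\frac1{\theta_{k+1}\sigma_{k+1}},\qquad
\sigma_k\|A\|^2\le\frac1{\tau_k}+\mu.\tag{3}
$$
With $w_0=1$ and $w_k=w_{k-1}/\theta_k$, define
$$
T_K=\sum_{k=1}^Kw_{k-1},\qquad (X_K,Y_K)=\frac1{T_K}\sum_{k=1}^Kw_{k-1}(x_k,y_k),\qquad
\Delta_k(x,y)=R_k(x)+\frac1{\sigma_k}D_\psi(y,y_k).
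$$

**Proposition 3.1.** *Under (H1)–(H3) and (3), the iterates are well defined. The following hold for all $(x,y)\in\operatorname{dom}g\times\operatorname{dom}h^*$, $k\ge0$ and $K\ge1$.*

*(a) [Positivity]*
$$R_{k+1}(x)\ge\theta_{k+1}\Big(\frac1{\tau_k}+\mu-\sigma_k\|A\|^2\Big)D_\phi(x,x_{k+1})\ge0.$$

*(b) [Descent rule]*
$$\mathcal L(x_{k+1},y)-\mathcal L(x,y_{k+1})+\Delta_{k+1}(x,y)/\theta_{k+1}\le\Delta_k(x,y).\tag{4}$$

*(c) [Ergodic estimate]*
$$T_K\big(\mathcal L(X_K,y)-\mathcal L(x,Y_K)\big)+w_K\Delta_K(x,y)\le\Delta_0(x,y).\tag{5}$$
*In particular, $\Delta_K(x_s,y_s)\le\Delta_0(x_s,y_s)/w_K$.*

*(d) [Convergence] Suppose that $w_k\to\infty$. Then $x_s$ is the only primal solution, and $x_k$ and $X_K$ converge strongly to it. The sequences $(y_k)$ and $(Y_K)$ are bounded, and every weak subsequential limit of $(Y_K)$ is a dual solution. If $\nu>0$, then $y_s$ is the only dual solution, and $y_k$ and $Y_K$ converge strongly to it.*

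*Proof.* See Appendix B.

## 4. Accelerated nonlinear PDHG methods

### 4.1 Strongly convex problems

Take $\nu=0$, $\theta_0\in(0,1]$, $\sigma_0>0$ and $\tau_0=1/(\|A\|^2\sigma_0)$, and set
$$\theta_{k+1}=(1+\mu\tau_k)^{-1/2},\qquad\tau_{k+1}=\theta_{k+1}\tau_k,\qquad\sigma_{k+1}=\sigma_k/\theta_{k+1}.\tag{6}$$
Since $\theta_k/\sigma_{k-1}=1/\sigma_k$, our $\Delta_k$ is that of [1, Proposition 4.1].

**Proposition 4.1.** *Assume (H1)–(H3) and use the parameters (6).*

*(a) The descent rule (4) holds.*

*(b) The estimate (5) holds with $w_k=\sigma_k/\sigma_0$, and*
$$\frac{\mu}{1+\mu\tau_0}D_\phi(x_s,x_K)+\frac1{\sigma_K}D_\psi(y_s,y_K)\le\Delta_K(x_s,y_s)\le\frac{\sigma_0}{\sigma_K}\Delta_0(x_s,y_s).$$

*(c) With $a=\mu/(2\|A\|^2)$,*
$$\frac{\sigma_0}{a+\sigma_0}K+\frac{a\sigma_0}{2(a+\sigma_0)^2}K^2\le T_K=\frac{\sigma_K^2-\sigma_0^2}{2a\sigma_0}\le K+\frac a{2\sigma_0}K^2.$$

*(d) The iterates and the averages are bounded. Both $x_k$ and $X_K$ converge strongly to the unique primal solution. A subsequence of $(X_K,Y_K)$ converges weakly to a saddle point, and strongly if $\mathcal Y^*$ is finite-dimensional.*

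*Proof.* See Appendix C, Part 1.

### 4.2 Smooth and strongly convex problems

Suppose that $\nu>0$. Put $b=\mu\nu/(2\|A\|^2)$ and take the constant parameters
$$\theta=1-b\big(\sqrt{1+2/b}-1\big),\qquad\tau=\frac{1-\theta}{\mu\theta},\qquad\sigma=\frac{1-\theta}{\nu\theta}.\tag{7}$$
Now $\Delta_k$ is that of [1, Proposition 4.3].

**Proposition 4.2.** *Assume (H1)–(H3) with $\nu>0$ and use the parameters (7).*

*(a) The descent rule (4) holds.*

*(b) The estimate (5) holds with $w_k=\theta^{-k}$, and*
$$\frac1\sigma D_\psi(y_s,y_K)\le\Delta_K(x_s,y_s)\le\theta^K\Delta_0(x_s,y_s).$$

*(c) The saddle point is unique, and both $(x_k,y_k)$ and $(X_K,Y_K)$ converge strongly to it.*

*Proof.* See Appendix C, Part 2.

### 4.3 Methods that update the dual variable first

Exchanging $(x,g,\phi,\tau,\mu,A)$ with $(y,h^*,\psi,\sigma,\nu,-A^*)$ replaces $\mathcal L$ by $-\mathcal L$ and preserves (H1) and (H2). Under this exchange, Propositions 4.1 and 4.2 become [1, Propositions 4.2 and 4.4], with
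$$\Delta_k(x,y)=\frac{D_\phi(x,x_k)}{\tau_k}+\frac{D_\psi(y,y_k)}{\sigma_k}+\frac{\theta_k}{\tau_{k-1}}D_\phi(x_k,x_{k-1})-\theta_k\langle y-y_k,A(x_k-x_{k-1})\rangle.$$
In [1], where these two proofs are omitted, the last term is misprinted with a plus sign. Proposition 4.4 there also has $\theta/\sigma$ in place of $\theta/\tau$.

### 4.4 The unaveraged dual iterates

The last sentence of [1, Proposition 4.1(d)] also asserts that, when $\mathcal Y^*$ is finite-dimensional, a subsequence of $(y_k)$ converges to a dual solution. The argument given there passes from the limit of a subsequence to the limit of averages of the whole sequence. This step is not valid, and the assertion needs a further hypothesis.

**Proposition 4.3.** *Consider the setting of Proposition 4.1.*

*(a) If $\|\nabla\phi(x)-\nabla\phi(x_s)\|\le M\|x-x_s\|$ near $x_s$ for some $M$, then a subsequence of $(y_k)$ converges weakly to a dual solution.*

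*(b) There is an instance satisfying (A1)–(A6) of [1], with $\mathcal X$ a Hilbert space and $\mathcal Y^*=\mathbb R^n$, in which the only dual solution is $0$ and $|y_k|=1$ for every $k$.*

*Proof.* See Appendices D and E.

The mirror image of this example refutes the corresponding assertion in [1, Proposition 4.2(d)].

## 5. Discussion

Once the extrapolation is placed in the proximal term, the accelerated methods can be analyzed like a proximal point method. Each condition in (3) has a single purpose. The two equalities match the convexity gained in one step to the proximal terms of the next, and the inequality keeps $R_k$ nonnegative. Our counterexample has an infinite-dimensional primal space, and we do not know whether one exists when both spaces are finite-dimensional.

## Appendix A. Proof of Lemma 2.1

The function $H=F-cD_\phi(\cdot,\hat x)$ is convex on $\operatorname{dom}F$. Let $x\in\operatorname{dom}F$ and $x_t=\hat x+t(x-\hat x)$, where $0<t\le1$. Since $F(x_t)\ge F(\hat x)$,
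$$H(x)-H(\hat x)\ge\frac{H(x_t)-H(\hat x)}t\ge-\frac{cD_\phi(x_t,\hat x)}t.$$
The right side tends to $0$ with $t$, because $\phi$ is differentiable at $\hat x$. ∎

## Appendix B. Proof of Proposition 3.1

Suppose that $(x_k,y_k)\in\operatorname{dom}\partial g\times\operatorname{dom}\partial h^*$. Each objective in (1) is proper, lower semicontinuous and strongly convex, so it has a unique minimizer. Since $\phi$ is continuous at $x_k$ and $\psi$ at $y_k$, the subdifferential sum rule gives $(x_{k+1},y_{k+1})\in\operatorname{dom}\partial g\times\operatorname{dom}\partial h^*$. Thus the iterates are well defined.

**Part 1 (positivity).** By Young's inequality and (H2),
$$|\langle y_{k+1}-y_k,A(x-x_{k+1})\rangle|\le\sigma_k\|A\|^2D_\phi(x,x_{k+1})+\frac1{\sigma_k}D_\psi(y_{k+1},y_k).$$
With (2) and (3), this is (a). Clearly $R_0\ge0$ as well.

**Part 2 (descent rule).** The point $x_{k+1}$ minimizes $\mathcal L(\cdot,y_k)+R_k$, and $y_{k+1}$ minimizes $-\mathcal L(x_{k+1},\cdot)+D_\psi(\cdot,y_k)/\sigma_k$. Lemma 2.1 gives
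$$\mathcal L(x_{k+1},y_k)-\mathcal L(x,y_k)+R_k(x_{k+1})+\Big(\frac1{\tau_k}+\mu\Big)D_\phi(x,x_{k+1})\le R_k(x),\tag{8}$$
$$\mathcal L(x_{k+1},y)-\mathcal L(x_{k+1},y_{k+1})+\frac{D_\psi(y_{k+1},y_k)}{\sigma_k}+\Big(\frac1{\sigma_k}+\nu\Big)D_\psi(y,y_{k+1})\le\frac{D_\psi(y,y_k)}{\sigma_k}.\tag{9}$$
Add these inequalities. The right sides sum to $\Delta_k(x,y)$. The four values of $\mathcal L$ sum to
$$\mathcal L(x_{k+1},y)-\mathcal L(x,y_{k+1})+\langle y_{k+1}-y_k,A(x-x_{k+1})\rangle.$$
By (3), this bilinear term and the three divergences on the left are exactly the four terms of $\Delta_{k+1}(x,y)/\theta_{k+1}$. Dropping $R_k(x_{k+1})\ge0$ proves (b).

**Part 3 (ergodic estimate).** Multiply (4) by $w_k$ and sum to obtain
$$\sum_{k=1}^Kw_{k-1}\big(\mathcal L(x_k,y)-\mathcal L(x,y_k)\big)+w_K\Delta_K(x,y)\le\Delta_0(x,y).\tag{10}$$
Jensen's inequality gives (5). Its first term is nonnegative at $(x,y)=(x_s,y_s)$, which completes (c).

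**Part 4 (convergence).** The point $x_s$ minimizes $\mathcal L(\cdot,y_s)$, and $y_s$ minimizes $-\mathcal L(x_s,\cdot)$. In particular, they lie in $\operatorname{dom}\partial g$ and $\operatorname{dom}\partial h^*$, so $E=\Delta_0(x_s,y_s)$ is finite. By minimality and Lemma 2.1,
$$\Gamma(x,y):=\mathcal L(x,y_s)-\mathcal L(x_s,y)\ge\frac\mu2\|x-x_s\|^2+\frac\nu2\|y-y_s\|^2.\tag{11}$$
The function $\Gamma$ vanishes at every saddle point. Also, (10) and (5) give $\Gamma(x_k,y_k)\le E/w_{k-1}$ and $\Gamma(X_K,Y_K)\le E/T_K$. Hence (11) proves all claims of uniqueness and strong convergence.

By (3), $w_k/\sigma_k$ is nondecreasing, so (c) gives $D_\psi(y_s,y_K)\le\sigma_0E$. Thus $(y_k)$ and $(Y_K)$ are bounded. Finally, (5) with $y=y_s$ gives
$$\mathcal L(x,Y_K)\ge\mathcal L(x_s,y_s)-\Delta_0(x,y_s)/T_K\qquad(x\in\operatorname{dom}g).$$
Since $\mathcal L(x,\cdot)$ is weakly upper semicontinuous, every weak subsequential limit $Y$ satisfies $\inf_x\mathcal L(x,Y)\ge\mathcal L(x_s,y_s)$. It is therefore a dual solution. ∎

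## Appendix C. Proofs of Propositions 4.1 and 4.2

**Part 1.** The rule (6) keeps $\tau_k\sigma_k\|A\|^2=1$ and satisfies (3), with $w_k=\sigma_k/\sigma_0$. The coefficient in Proposition 3.1(a) is
$$\mu\theta_{k+1}\ge\mu\theta_1^2=\mu/(1+\mu\tau_0).$$
This proves (a) and (b) of Proposition 4.1.

Next, $\sigma_{k+1}^2-\sigma_k^2=2a\sigma_k$, and summing gives the formula for $T_K$. The increment $\delta=\sigma_{k+1}-\sigma_k$ satisfies $\delta=2a\sigma_k/(2\sigma_k+\delta)$. Hence $\delta\le a$, and in turn $\delta\ge a\sigma_0/(a+\sigma_0)$. Inserting
$$\frac{a\sigma_0}{a+\sigma_0}K\le\sigma_K-\sigma_0\le aK$$
in the formula proves (c). In particular $w_k\to\infty$, so (d) follows from Proposition 3.1(d) and reflexivity.

**Part 2.** The number $\theta<1$ in (7) solves $(1-\theta)^2=2b\theta$. Therefore $\theta>0$ and $\theta\tau\sigma\|A\|^2=1$. Since also $1+\mu\tau=1+\nu\sigma=1/\theta$, all three relations in (3) hold with equality, and $w_k=\theta^{-k}\to\infty$. Proposition 4.2 now follows from Proposition 3.1. ∎

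## Appendix D. Proof of Proposition 4.3(a)

Put $\Gamma_k=\Gamma(x_k,y_k)$ and $r_k=\sigma_k\|x_k-x_s\|$. As $\sigma_k$ grows linearly, (10) and (11) give $\sum\sigma_k\Gamma_k<\infty$ and $\sum r_k^2/k<\infty$. Choose a subsequence along which $r_k+r_{k+1}\to0$ and $y_k\rightharpoonup\hat y$.

Use (9) at index $k-1$ with $y=y_{k-1}$, together with $\mathcal L(x_s,y_k)\le\mathcal L(x_{k-1},y_s)$. This gives
$$\|y_k-y_{k-1}\|^2\le\|A\|\,r_k\|y_k-y_{k-1}\|+\sigma_{k-1}\Gamma_{k-1},$$
so $y_k-y_{k-1}\to0$ along the subsequence. The primal optimality condition is
$$-A^*\big(y_k+\theta_k(y_k-y_{k-1})\big)-\frac{\nabla\phi(x_{k+1})-\nabla\phi(x_k)}{\tau_k}\in\partial g(x_{k+1}).$$
For large $k$, the fraction has norm at most $M\|A\|^2(r_k+r_{k+1})$. Since $x_{k+1}\to x_s$ strongly, passing to the limit gives $-A^*\hat y\in\partial g(x_s)$. Since $\Gamma_k\to0$, the point $\hat y$ also maximizes $\mathcal L(x_s,\cdot)$. Hence $(x_s,\hat y)$ is a saddle point. ∎

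## Appendix E. Proof of Proposition 4.3(b)

We prescribe the iterates and then fit $\phi$ to them, in the spirit of Bolte and Pauwels [16]. The fitting uses the following result.

**Extension theorem** (Azagra and Mudarra [17, Theorem 2]). *Let $Q$ be a compact subset of a Hilbert space $\mathcal X$, and let $f\colon Q\to\mathbb R$ and $U\colon Q\to\mathcal X$ be continuous. Suppose that $f(x)\ge f(x')+\langle U(x'),x-x'\rangle$ for all $x,x'\in Q$, with equality only if $U(x)=U(x')$. Then some convex $\Phi\in C^1(\mathcal X)$ satisfies $\Phi=f$ and $\nabla\Phi=U$ on $Q$.*

Take $\mu=\|A\|=1$, $\varepsilon=1/100$ and $\sigma_0$ large. Put $t_k=\sigma_k^2$ and $I_k=[t_{k-1},t_k]$. By Appendix C, $\sigma_k\asymp\sigma_0+k$, the length of $I_k$ is $d_k=\sigma_{k-1}\asymp t_k^{1/2}$, and $0\le d_{k+1}-d_k\le1/2$. Implied constants depend neither on $\sigma_0$ nor on the indices. The symbol $o(1)$ denotes a quantity that tends to $0$ as $\sigma_0\to\infty$, uniformly in the indices.

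**Part 1 (a curve).** We construct a smooth unit-speed curve $p\colon[t_0,\infty)\to\mathbb R^n$ with $p(t_0)=0$ such that
$$|p(t)|\lesssim t^{1-\varepsilon},\qquad|p^{(m+1)}(t)|\lesssim t^{-m(1-2\varepsilon)}\ \ (m=1,2,3),\qquad|p''(s)||p(t)|\lesssim1\ \ (t\le s),\tag{12}$$
$$p''(s)\cdot(p(t)-p(s))\ge0\qquad(s\le t\le s^4).\tag{13}$$

Choose $N$ with $(1+\varepsilon)^{N-2}\ge4$, and let $n=2N$. Split $\mathbb R^n$ into orthogonal planes $\Pi_i$, indexed modulo $N$, and pick unit vectors $a_i\in\Pi_i$. Fix two smooth convex plane curves. The first is a loop of diameter $1$ containing a straight segment. The second is an arc, shorter than that segment and straight near both ends, which turns through a right angle.

Stage $i$ begins at time $s_i$ with velocity $a_i$, where $s_0=t_0$. It has scale $\rho_i=s_i^{1-\varepsilon}$ and consists of three moves.

1. Travel straight for a distance $\rho_i$.
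2. Make whole laps around a copy of the loop, scaled by $\rho_i$ and parallel to $\Pi_i$. Start at the beginning of its straight segment, which points along $a_i$.
3. Follow a copy of the arc, scaled by $\rho_i$, turning from $a_i$ to $a_{i+1}$.

Choose the number of laps so that $s_i^{1+\varepsilon}\le s_{i+1}\le2s_i^{1+\varepsilon}$. During stage $i$ we have $|p|\lesssim\rho_i$, $|p^{(m+1)}|\lesssim\rho_i^{-m}$ and $t^{1-2\varepsilon}\lesssim\rho_i\le t^{1-\varepsilon}$. This gives (12).

For (13), let $s$ belong to stage $i$. The projection of $p$ on $\Pi_i$ stays on the loop during moves 2 and 3. It is then constant at least until time $s_{i+N-1}\ge s_{i+1}^4\ge s^4$.

- In move 1, $p''(s)=0$.
- In move 2, $p''(s)$ is a nonnegative multiple of the inner normal of the loop, so (13) follows from convexity.
- In move 3, convexity of the arc gives (13) for $t\le s_{i+1}$. For $s_{i+1}\le t\le s^4$, the coordinate $a_i\cdot p(t)$ is constant, and move 1 of the next stage ensures that $a_{i+1}\cdot p(t)\ge a_{i+1}\cdot p(s_{i+1})$. Since $p''(s)$ is a nonnegative combination of $-a_i$ and $a_{i+1}$, (13) persists.

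**Part 2 (the iterates).** Let $\mathcal X=\mathbb R^n\times\ell^2$, and let $(e_l)_{l\ge1}$ be the standard basis of $\ell^2$. With $y_{-1}=y_0$ and $\xi_0=0$, define
$$y_k=p'(t_k),\qquad\xi_k=\frac{y_k-y_{k-1}}{d_k},\qquad G_k=t_k^{-1-\varepsilon},\qquad z_k=\sum_{l>k}G_le_l,\qquad x_k=(\xi_k,z_k).$$
Put $v_k=y_{k-1}+\theta_{k-1}(y_{k-1}-y_{k-2})$ and $P_k=\sum_{i=1}^kd_iv_i$. The vector $\xi_k$ is the mean of $p''$ over $I_k$, and $p$ is straight on $I_1$. Taylor's formula and (12) therefore give, for $s\in I_k$,
$$v_k=p'(s)+O(t_k^{-1/2+2\varepsilon}),\qquad\xi_k-\xi_{k-1}=d_k\big[p'''(s)+O(t_k^{-5/2+6\varepsilon})\big].\tag{14}$$
In particular, $P_k=p(t_{k-1})+O(t_k^{1/2+2\varepsilon})$.

For $j<k$, let
$$S_{jk}=\sum_{i=j+1}^kd_i(G_j-G_i)\ge G_j\int_{t_j}^{t_k}\Big(1-\frac{t_j}t\Big)dt\ge G_j\frac{(t_k-t_j)^2}{2t_k}.$$
We claim that
$$t_k\|x_j-x_k\|^2\le o(1)S_{jk},\qquad\sum_{i=j+1}^kd_i(\xi_j-\xi_i)\cdot v_i\ge-o(1)S_{jk}.\tag{15}$$
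Summing $\|x_l-x_{l-1}\|\lesssim G_l\asymp d_lt_l^{-3/2-\varepsilon}$ gives $\|x_j-x_k\|\lesssim t_j^{-1/2-\varepsilon}(1-t_j/t_k)$. This proves the first claim.

The sum in the second claim equals $-\sum_{j<l\le i\le k}d_i(\xi_l-\xi_{l-1})\cdot v_i$. By (14), its $(l,i)$ term is the integral of $-p'''(s)\cdot p'(t)$ over $I_l\times I_i$, up to an error $O(d_ld_it_l^{-5/2+6\varepsilon})$. These errors total $o(1)S_{jk}$, because
$$S_{jk}\ge\sum_{j<l\le i\le k}d_ld_it_l^{-2-\varepsilon}.$$
The rectangles $I_l\times I_i$ make up the triangle $t_j\le s\le t\le t_k$ and the remaining halves of the squares $I_l\times I_l$. On those halves, $|p'|=1$ shows that the integrand is $|p''(s)|^2+O(t_l^{-5/2+6\varepsilon})$. They therefore contribute at least $-o(1)S_{jk}$.

Since $p''\cdot p'=0$, the triangle contributes $p''(t_j)\cdot(p(t_k)-p(t_j))$. If $t_k\le t_j^4$, this is nonnegative by (13). Otherwise its size is $O(t_j^{-1+2\varepsilon}t_k^{1-\varepsilon})=O(t_j^{-\varepsilon}G_jt_k)=o(1)S_{jk}$. This proves (15).

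**Part 3 (the gradients).** We also allow the index $\infty$, with $x_\infty=0$, $\xi_\infty=0$ and $G_\infty=0$. Put $b_i=S_{i-1,i}/2$. For finite $k$ and a constant $V$, define
$$F_{jk}=V+\xi_j\cdot P_k+t_kG_j-\sum_{i=1}^k\big[d_i(\xi_i\cdot v_i+G_i)+b_i\big],$$
so that
$$F_{jk}-F_{j,k-1}=d_k\big[(\xi_j-\xi_k)\cdot v_k+G_j-G_k\big]-b_k.\tag{16}$$
Because $|y_i|=|y_{i-1}|$,
$$d_i\xi_i\cdot v_i=(y_i-y_{i-1})\cdot\big(v_i-\tfrac12(y_i+y_{i-1})\big)=O(t_i^{-1+4\varepsilon}).$$
Also $d_iG_i+b_i\lesssim\sigma_i^{-1-2\varepsilon}$, so the sum in $F_{jk}$ is bounded. For $j\ge k$, the terms $\xi_j\cdot P_k$ and $t_kG_j$ are bounded too, by (12) and (14). Fix $V$ so that $1\le F_{jk}\lesssim1$ whenever $j\ge k$.

Set
$$\lambda_{jk}=\sum_{k<i<j}t_i^{-1/4},\qquad m_{jk}=\max\{F_{jj}-\lambda_{jk},0\},\qquad m_{\infty k}=0.$$
Then $m_{jk}$ is nondecreasing in $k$ and equals $F_{jj}$ for $k\ge j-1$. It vanishes once $j-k$ exceeds a constant times $t_k^{1/4}$. Define
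$$m_k=\sum_{l\ge1}\frac{m_{l-1,k}-m_{lk}}{G_l}\,e_l,\qquad u_k=\frac{(-P_k,m_k)}{t_k},\qquad u_\infty=0.$$
By telescoping, $\langle m_k,z_j\rangle=m_{jk}$. Moreover,
$$F_{ll}-F_{l-1,l-1}=(\xi_l-\xi_{l-1})\cdot P_{l-1}+t_{l-1}(G_l-G_{l-1})-b_l=O(t_l^{-1/2+4\varepsilon}).$$
Thus the coordinates $l\le k+1$ contribute $O(t_k^{3/2+10\varepsilon})$ to $\|m_k\|^2$. The other $O(t_k^{1/4})$ nonzero coordinates contribute $O(t_k^{7/4+2\varepsilon})$. Since $|P_k|\lesssim t_k^{1-\varepsilon}$, we obtain $u_k\to0$.

We claim that, for $\sigma_0$ large enough,
$$B_{jk}:=G_j-G_k-\langle u_k,x_j-x_k\rangle>\tfrac12\|x_j-x_k\|^2\qquad(j\ne k).\tag{17}$$
The bound $\|x_j\|^2\lesssim t_j^{-3/2}$ settles the case $k=\infty$. For finite $k$, the definitions give $t_kB_{jk}=F_{jk}-m_{jk}$, and there are three cases.

- If $j<k$, then (15) and (16) give $t_kB_{jk}=F_{jk}-F_{jj}\ge(\frac12-o(1))S_{jk}$. The first bound in (15) gives (17).
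- If $j=k+1$, then $t_kB_{jk}=b_j=S_{k,k+1}/2$, and (15) applies again.
- If $k+2\le j<\infty$, then (16) gives $F_{ji}-F_{j,i-1}\le\frac12t_i^{-1/4}$ for $i<j$, and a negative increment for $i=j$. Hence $t_kB_{jk}\ge\min\{1,\lambda_{jk}/2\}\gtrsim t_k^{-1/4}$. For $j=\infty$ we have $t_kB_{jk}\ge1$. In both situations $t_k\|x_j-x_k\|^2\lesssim t_k^{-1/2}$, so (17) holds.

**Part 4 (the problem).** The set $Q=\{x_k:0\le k\le\infty\}$ is compact, with $0$ as its only accumulation point. By (17), the extension theorem applies to the continuous data $f(x_k)=G_k-\frac12\|x_k\|^2$ and $U(x_k)=u_k-x_k$. The function $\phi=\Phi+\frac12\|\cdot\|^2$ is then $C^1$ and $1$-strongly convex, with $\nabla\phi(x_k)=u_k$ and $\nabla\phi(0)=0$.

Let $\iota_C$ be the indicator function of the closed convex cone
$$C=\{(\xi,z):\langle m_k-m_{k-1},z\rangle\ge0\text{ for all }k\ge1\}.$$
This cone contains every $x_j$, because $m_{jk}$ is nondecreasing in $k$. Take
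$$g=\phi+\iota_C,\qquad A(\xi,z)=\xi,\qquad h=2|\cdot|,\qquad\psi=\tfrac12|\cdot|^2.$$
The primal solution is $0$, the function $h$ is continuous, and $g-\phi$ is convex. Both $\phi$ and $\psi$ are finite, $C^1$ and strongly convex, hence essentially smooth, essentially strictly convex and supercoercive. Thus (A1)–(A6) of [1] hold.

We check that $(x_k,y_k)$ are the iterates of (1). Multiply the primal objective at index $k-1$ by $d_k$, and note that $d_k/\tau_{k-1}=t_{k-1}$. The gradient of its smooth part at $x_k$ is
$$t_ku_k-t_{k-1}u_{k-1}+(d_kv_k,0)=(0,m_k-m_{k-1}).$$
This functional is nonnegative on $C$. It vanishes at $x_k$, since $m_{kk}=m_{k,k-1}$. Hence $x_k$ is the minimizer. The dual step projects $y_{k-1}+d_k\xi_k=y_k$ onto the ball of radius $2$, and so returns $y_k$.

Finally, if $y$ is a dual solution, then $0$ minimizes $\mathcal L(\cdot,y)$. Differentiating along $\mathbb R^n\times\{0\}\subset C$ gives $y=0$. Yet $|y_k|=|p'(t_k)|=1$ for every $k$. ∎

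## References

1. J. Darbon and G. P. Langlois. Accelerated nonlinear primal-dual hybrid gradient methods with applications to supervised machine learning. arXiv:2109.12222.
2. A. Chambolle and T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vision* 40, 2011.
3. A. Chambolle and T. Pock. On the ergodic convergence rates of a first-order primal-dual algorithm. *Math. Program.* 159, 2016.
4. T. Hohage and C. Homann. A generalization of the Chambolle–Pock algorithm to Banach spaces with applications to inverse problems. Preprint, 2014.
5. E. Yazdandoost Hamedani and N. S. Aybat. A primal-dual algorithm for general convex-concave saddle point problems. arXiv:1803.01401.
6. G. Lan. *First-order and Stochastic Optimization Methods for Machine Learning.* Springer, 2020.
7. A. Chambolle and J. P. Contreras. Accelerated Bregman primal-dual methods applied to optimal transport and Wasserstein barycenter problems. arXiv:2203.00802.
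8. B. He and X. Yuan. Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective. *SIAM J. Imaging Sci.* 5, 2012.
9. H. Lu and J. Yang. On a unified and simplified proof for the ergodic convergence rates of PPM, PDHG and ADMM. arXiv:2305.02165.
10. T. Valkonen. First-order primal-dual methods for nonsmooth nonconvex optimisation. arXiv:1910.00115.
11. X. Jiang and L. Vandenberghe. Bregman three-operator splitting methods. arXiv:2203.00252.
12. T. Valkonen. Testing and non-linear preconditioning of the proximal point method. *Appl. Math. Optim.* 82, 2020.
13. I. Ekeland and R. Temam. *Convex Analysis and Variational Problems.* SIAM, 1999.
14. G. Chen and M. Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM J. Optim.* 3, 1993.
15. P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.
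16. J. Bolte and E. Pauwels. Curiosities and counterexamples in smooth convex optimization. *Math. Program.* 195, 2022.
17. D. Azagra and C. Mudarra. Convex $C^1$ extensions of 1-jets from compact subsets of Hilbert spaces. *C. R. Math.* 358, 2020; arXiv:1911.04166.
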